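# Computing Learning Coefficients in Arbitrary Dimension Is Complete for the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood of a singular statistical model is governed by the real log canonical threshold (RLCT) $\lambda$ of its Kullback–Leibler divergence and by its multiplicity $m$. An efficient exact algorithm for $\lambda$ was recently found for two parameters, while the standard tool in higher dimensions is resolution of singularities. We determine the complexity of the problem in arbitrary dimension: comparing $(\lambda,m)$ with a given pair is $\exists\mathbb R$-complete. Computing learning coefficients is thus polynomial-time equivalent to deciding whether polynomial equations have a real solution, and it can be done in polynomial space. This holds for local and global thresholds, for functions given by circuits, and for polynomial neural networks of any depth. Already for quartic forms in $n$ variables, approximating $\lambda$ within a factor $n^{1-\varepsilon}$ is $\exists\mathbb R$-hard. The upper bound comes from a geometric theorem: after shifting each coordinate by the real part of one complex critical value, $(\lambda,m)$ can be read off a single monomial chart.

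## 1 Introduction

**Learning coefficients:** In Bayesian model selection with $N$ samples, a regular model with $n$ parameters pays the penalty $\frac n2\log N$. For neural networks, mixtures and other singular models, the penalty is $\lambda\log N-(m-1)\log\log N$ (Watanabe, 2009). The learning coefficient $\lambda$ and its multiplicity $m$ are invariants of the singularities of the Kullback–Leibler divergence.

**Exact computation:** Sergeant-Perthuis, Tsigaridas and Tsukahara (2026) compute the local threshold of a bivariate polynomial in polynomial time. They leave open how to treat more parameters without resolution of singularities, and how to handle the irrational singular points that arise for global thresholds. In their experiments on polynomial networks, expanding the loss into monomials is itself a bottleneck.

**The existential theory of the reals:** The problem ETR asks whether a Boolean combination of polynomial equations and inequalities over $\mathbb Z$ has a real solution. The class $\exists\mathbb R$ consists of the problems that reduce to ETR in polynomial time (Schaefer et al., 2024). It satisfies $\mathsf{NP}\subseteq\exists\mathbb R\subseteq\mathsf{PSPACE}$ (Canny, 1988), and recent preprints place it in the counting hierarchy (Meiburg, 2026; OpenAI, 2026).

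**Our Contribution:** We prove that comparing an RLCT and its multiplicity with a given pair is $\exists\mathbb R$-complete (Theorem 2.3). The dimension is part of the input, the singularities are arbitrary, and the function is never expanded. The reduction to ETR uses neither resolution of singularities nor Gröbner bases. It rests on a form of adapted coordinates in every dimension that can be described with $O(n^2)$ unknowns (Theorems 2.5 and 2.7). We also show that very coarse approximation is as hard as exact computation (Theorem 2.4), and we extend the classification to polynomial neural networks (Theorem 4.1).

**Notation.** We write $x_{<i}=(x_1,\dots,x_{i-1})$ and $\operatorname{vol}$ for Lebesgue measure. A subscript on a set, as in $B_t$, denotes its slice at that value of the first coordinate. The relation $f\asymp g$ means $cg\le f\le Cg$ for positive constants $c,C$. From now on, logarithms have base 2 and act coordinatewise. The quantifier $\mathsf H y$ means "for all sufficiently small $y>0$".

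### 1.1 Background

**Real Log Canonical Threshold.** We use a definition by volumes, which also covers piecewise polynomial functions.

**Definition 1.1.** For a bounded semialgebraic set $S\subseteq(0,1)\times\mathbb R^n$, put
$$\zeta_S(z)=\int_0^1x_0^{-z-1}\operatorname{vol}(S_{x_0})\,dx_0,\qquad \lambda=\sup\{z\in\mathbb R:\zeta_S(z)<\infty\}.$$
We write $\operatorname{RLCT}(S)=(\lambda,m)$ if $\zeta_S(z)\asymp(\lambda-z)^{-m}$ as $z\uparrow\lambda$, and $\operatorname{RLCT}(S)=\infty$ if $\lambda=\infty$. For a semialgebraic function $f$ on a bounded semialgebraic set $W\subseteq\mathbb R^n$, the *global threshold* is
$$\operatorname{RLCT}_W(f)=\operatorname{RLCT}\{(x_0,\theta):\theta\in W,\ |f(\theta)|<x_0<1\}.$$
The *local threshold* $\operatorname{RLCT}_{W,p}(f)$ is the global threshold on $W\cap(p+(-\delta,\delta)^n)$ for all small $\delta$.

For this last choice of $S$ and $z>0$, the quantity $z\zeta_S(z)$ differs from $\int_W|f|^{-z}$ by at most $\operatorname{vol}W$. For polynomials we therefore recover the usual pair: the smallest pole of the zeta function and its order (Watanabe, 2009; Lin, 2017). The existence of $m$ and of the local value in our generality will follow from Theorem 2.7. Functions with $|f|\asymp|g|$ on $W$ have the same thresholds.

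Pairs are ordered by the size of the penalty. Thus $(\lambda,m)\preceq(q,\mu)$ means that $\lambda<q$, or that $\lambda=q$ and $m\ge\mu$.

**Input Model.** A *circuit* has real inputs, rational constants, gates $+,-,\times$, and *test* gates. A test outputs 1 on a positive input and 0 otherwise. The size of a circuit is the bit length of its description, so its degree may be exponential in its size. A *region* is a set $W=\{\theta\in(-a,a)^n:w(\theta)>0\}$, where $a$ is rational and $w$ is given by a circuit. This includes all Boolean combinations of polynomial inequalities in a box.

### 1.2 Prior Work

Exact learning coefficients are known for particular models, such as deep linear networks (Aoyagi, 2024) and certain points of polynomial networks (Graziani, 2026). Newton polyhedra give them under nondegeneracy hypotheses (Lin, 2017). Otherwise they are usually estimated by sampling (Lau et al., 2025). Resolution of singularities applies in general, but the bound of Bierstone et al. (2011) rises through the Grzegorczyk hierarchy with the dimension. We know of no earlier completeness theorem for the problem.

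In two variables, one shear makes the threshold visible on the Newton polygon (Varchenko, 1976; Phong et al., 1999). This is the method that Sergeant-Perthuis et al. (2026) make effective. In higher dimensions, Collins et al. (2013) shift by real parts of roots and recursively monomialize discriminants. Triangular shifts also occur in the preparation theorem of Lion and Rolin (1997). We borrow the idea of such shifts. The new point is that the recursion through discriminants can be omitted: critical values of coordinate projections of one hypersurface capture a fixed fraction of the volume, and this suffices.

Several other ingredients have precedents. Lairez et al. (2019) treat volumes of slices as periods. Uniform bounds on zeros of periods go back to Varchenko (1984) and Khovanskii (1984), and the link between valency and doubling inequalities is classical (see Roytwarf and Yomdin, 1997). Simulating generic and infinitesimal numbers by repeated squaring is the technique of Koiran (1999) for the real dimension problem, developed by Bürgisser and Cucker (2009).

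## 2 Theoretical results

This section states the classification and the geometric results behind it. Complete proofs are in Appendices B–D, and the standard facts they use are listed in Appendix A.

### 2.1 Preliminaries: Critical Coordinates and Monomial Charts

Fix an even integer $D\ge2$. A polynomial in $x_1,\dots,x_n$ is of *Fermat type* if it equals $x_1^D+\dots+x_n^D$ plus terms of total degree less than $D$. Fixing some variables leaves a polynomial of Fermat type in the others.

**Definition 2.1 (Critical coordinates).** Let $P\in\mathbb R[x_1,\dots,x_n]$ be of Fermat type. Its $i$-th set of *centres* is
$$Z_i(x_{<i})=\{\operatorname{Re}t:\ (t,y)\in\mathbb C\times\mathbb C^{n-i},\ P(x_{<i},t,y)=0,\ \nabla_yP(x_{<i},t,y)=0\}.$$
For $B\subseteq\mathbb R^n$, let $T(P,B)$ be the set of $u\in(0,1)^n$ for which there are $x\in B$ and $c_i\in Z_i(x_{<i})$ with $u_i=|x_i-c_i|$ for all $i$.

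The equations defining $Z_i$ have leading forms $t^D+\sum_j y_j^D$ and $Dy_j^{D-1}$. These have no common nontrivial zero, so Bézout's theorem gives $1\le|Z_i(x_{<i})|\le D^n$ for every $x_{<i}$.

**Definition 2.2 (Monomial chart).** Let $A=(a_{ij})_{0\le i,j\le n}$ be a nonsingular matrix of nonnegative integers. Put
$$(s^A)_i=\prod_{j=0}^ns_j^{a_{ij}},\qquad k_j=a_{0j},\qquad h_j=a_{1j}+\dots+a_{nj}.$$
The pair $\operatorname{RLCT}(A)$ consists of $\min\{h_j/k_j:k_j>0\}$ and the number of indices attaining this minimum. We call $A$ a *chart* of a set $T\subseteq(0,1)^{n+1}$ if, for some $\rho>0$, we have $s^A\in T$ for all $s\in(0,\rho)^{n+1}$.

### 2.2 Main Results

**Theorem 2.3 (Completeness).** *Given a circuit for $f:\mathbb R^n\to\mathbb R$, a region $W$, a rational $q\ge0$ and an integer $\mu\ge1$, deciding whether $\operatorname{RLCT}_W(f)\preceq(q,\mu)$ is $\exists\mathbb R$-complete. The same holds for $\operatorname{RLCT}_{W,p}(f)$ at a given rational point $p$.*

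Membership is the difficult direction and is proved in Section 3. Hardness holds with an almost maximal gap, even when a global minimum of $f$ is known.

**Theorem 2.4 (Inapproximability).** *Fix $0<\varepsilon<1$. Let $f$ be a sum of squares of explicitly given integer quadratic forms in $n$ variables, and let $\lambda$ be its threshold at the origin. It is $\exists\mathbb R$-hard to distinguish $\lambda\le n^\varepsilon$ from $\lambda=n/4$. The same holds for the global threshold on $(-1,1)^n$.*

The proof is in Appendix D.3.

We turn to the geometry behind the upper bound. Critical coordinates preserve volume up to constants. More importantly, a fixed fraction of the volume lies where prescribed monomials in $u$ have very different sizes.

**Theorem 2.5 (Volume in critical coordinates).** *Let $P$ be a real polynomial of Fermat type, and let $B\subseteq(0,1)^n$ be a union of connected components of $\{P<0\}$.*

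*(a) We have $\operatorname{vol}T(P,B)\le(2D^n)^n\operatorname{vol}B$.*

*(b) Let $M,R\ge1$ be integers, and let $\ell_1,\dots,\ell_M$ be real affine functions on $\mathbb R^n$ whose linear parts are nonzero integer vectors. Then*
$$\operatorname{vol}\{u\in T(P,B):|\ell_j(\log u)|>R\text{ for all }j\}\ \ge\ c\operatorname{vol}B,$$
*where $c>0$ depends only on $n,D,M,R$.*

*Sketch of proof.* Between consecutive centres, the volume of a slice extends holomorphically to a vertical strip, with uniformly bounded valency. Halving the distance to a centre therefore loses at most a constant factor of mass. We can then avoid boundedly many forbidden scales, one coordinate at a time. The full proof is in Appendix B. ∎

We apply this to a circuit of size $L$ with inputs $x_0,\dots,x_n$ and real parameters $\xi=(\xi_1,\dots,\xi_e)$. Number its tests $1,\dots,r$ in order of evaluation, and assume that the last one is the output. Let $S=S^\xi\subseteq(0,1)^{n+1}$ be the set where the output is 1.

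For $b\in\{0,1\}^r$, let $p_j$ be the polynomial entering test $j$ when the earlier test outputs are replaced by $b_1,\dots,b_{j-1}$. With $D=2^{2L+2}$ and $\eta>0$, set
$$g_j=(2b_j-1)(p_j-\eta),\qquad G=\prod_{i=1}^nx_i(1-x_i)\prod_{j=1}^rg_j,\qquad P=\sum_{i=1}^nx_i^D-\eta^{-r-1}G.\tag{1}$$
For fixed $\xi,b,\eta,x_0$, the degree of $G$ is at most $2n+r2^L<D$. Hence $P$ is of Fermat type in $x=(x_1,\dots,x_n)$. Put
$$B(b,\eta,x_0)=\{x\in(0,1)^n:P<0,\ g_1>0,\dots,g_r>0\}.$$
No factor of $G$ vanishes on $\{P<0\}$, so this set is a union of components of $\{P<0\}$.

**Definition 2.6 (Adapted set).** For $u=(u_0,\dots,u_n)$, let $\Psi(\xi,\eta,u)$ state that $\eta>0$, that $0<u_0<1$, and that
$$(u_1,\dots,u_n)\in T\big(P|_{x_0=u_0},\,B(b,\eta,u_0)\big)\quad\text{for some } b\text{ with }b_r=1.$$
The *adapted set* of $S$ is $T=\{u:\mathsf H\eta\ \Psi(\xi,\eta,u)\}$.

**Theorem 2.7 (One chart suffices).** *There is an integer $\Lambda=2^{\operatorname{poly}(L)}$, computable in time polynomial in $L$, with the following property. For every $\xi$, the threshold of $S$ exists and*
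$$\operatorname{RLCT}(S)=\min\{\operatorname{RLCT}(A):A\text{ is a chart of }T\},$$
*where $\min\emptyset=\infty$. If there is a chart, the minimum is attained by one with entries at most $\Lambda$.*

*Sketch of proof.* Where the monomials in $u$ have very different sizes, each polynomial defining $T$ has the sign of a single term. There $T$ is a union of polyhedral cones in logarithmic coordinates. By Theorem 2.5, these cones carry a fixed fraction of the volume. See Appendix C.1. ∎

Being a chart is a condition on infinitely many points. The next result, proved in Appendix C.2, replaces it by a condition at one infinitesimal point. Call a matrix $A$ as in Definition 2.2 *$(q,\mu)$-admissible* if its entries are at most $\Lambda$ and one of the following holds:

- $h_0<qk_0$;
- $\mu\le n+1$ and $h_j=qk_j$ for $0\le j<\mu$.

**Corollary 2.8 (Certificate).** *We have $\operatorname{RLCT}(S)\preceq(q,\mu)$ if and only if some $(q,\mu)$-admissible $A$ satisfies $\mathsf Hs_n\cdots\mathsf Hs_0\ (s^A\in T)$.*

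## 3 An exact algorithm for the RLCT in any dimension

The algorithm writes the certificate as a single instance of ETR.

> **Algorithm 1: `RLCTToETR`**
>
> **Input:** A circuit defining $S^\xi$, and a pair $(q,\mu)$.
> **Output:** An existential sentence over $\mathbb R$.
>
> 1. Write $\Psi(\xi,\eta,u)$ as an existential formula, and compute $\Lambda$.
> 2. Write an existential formula $\varphi(\xi,s,\eta)$ stating that $\Psi(\xi,\eta,s^A)$ holds for some $(q,\mu)$-admissible $A$.
> 3. Compute the integer $N$ that Lemma A.2 associates with $\varphi$.
> 4. By repeated squaring, constrain $\xi_1,\dots,\xi_e,s_n,\dots,s_0,\eta$ to equal $2^{-N},2^{-N^2},2^{-N^3},\dots$, in this order.
> 5. Return the conjunction of these constraints and $\varphi$, with all variables existentially quantified.

**Theorem 3.1 (Correctness).** *Algorithm 1 runs in polynomial time. Its output is true if and only if $\mathsf H\xi_1\cdots\mathsf H\xi_e\ \big(\operatorname{RLCT}(S^\xi)\preceq(q,\mu)\big)$.*

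The proof is in Appendix D.1.

*Proof of Theorem 2.3.* For the global threshold, substitute $\theta_i=a(2x_i-1)$ in Definition 1.1 and run Algorithm 1 without parameters. For the local threshold, substitute $\theta_i=p_i+\delta(2x_i-1)$ and take $\xi=\delta$. These substitutions multiply $\zeta_S$ by a positive constant.

The threshold is monotone in $\delta$, and it takes finitely many values by Theorem 2.7. It is therefore constant for small $\delta$. Theorem 3.1 now gives membership in $\exists\mathbb R$, and Theorem 2.4 gives hardness. ∎

**Corollary 3.2 (Complexity).** *The local and global pairs $(\lambda,m)$ can be computed in polynomial time with an ETR oracle, and hence in polynomial space. So can the complex log canonical threshold at $0$ of an ideal $(f_1,\dots,f_l)$ whose generators are given by circuits without tests.*

*Proof.* By Theorem 2.7, a finite $\lambda$ is at most $n\Lambda$ and has denominator at most $\Lambda$. One query decides finiteness. Binary search with $\mu=1$ then locates $\lambda$ in an interval shorter than $1/(2\Lambda^2)$, and continued fractions recover it. At most $n+1$ further queries determine $m$. The complex threshold is the real threshold of $\sum_j|f_j|^2$ on $\mathbb C^n=\mathbb R^{2n}$. ∎

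## 4 Application to polynomial models

### 4.1 Polynomial Neural Networks

Let $F_\theta(X)$ be a polynomial map in the parameters $\theta\in\mathbb R^n$ and the input $X\in\mathbb R^d$, given by a circuit without tests. This includes polynomial networks of any width and depth, with biases, shared weights, or weights depending polynomially on $\theta$.

Let the true parameter $\theta^*$ be rational. Assume that $X$ has finite moments of all orders and a density that is positive on some nonempty open set. For regression with standard Gaussian noise, the Kullback–Leibler divergence is
$$K(\theta)=\tfrac12\,\mathbb E\,\|F_\theta(X)-F_{\theta^*}(X)\|^2 .$$

**Theorem 4.1.** *Given the circuit for $F$, the point $\theta^*$, a region $W$ and a pair $(q,\mu)$, deciding whether $\operatorname{RLCT}_W(K)\preceq(q,\mu)$ is $\exists\mathbb R$-complete. The same holds for the local threshold at $\theta^*$. Both pairs can be computed in polynomial space.*

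The proof, in Appendix D.2, replaces $K$ by the loss on $n+1$ generic inputs. This avoids expanding the network.

### 4.2 Examples

**A certificate.** Take $f=x_1(x_2^2+x_2-x_1)$ on $(0,1)^2$, with $S$ defined by the tests $x_0\pm f>0$. One branch of $f=0$ is an infinite power series, but we need not expand it.

The left endpoint of the projection of $B$ to the $x_1$-axis is a centre, and it tends to $0$ with $\eta$. The lower endpoint of the slice of $B$ over $x_1$ is also a centre. It tends to the lower endpoint of the interval $\{x_2\in(0,1):|f|<x_0\}$, whose length is at least $\frac13\min(1,x_0/x_1)$.

Hence $T$ contains all $u\in(0,1)^3$ with $3u_2<1$ and $3u_1u_2<u_0$. The chart $u=(s_0s_1,\,s_0s_2,\,s_1s_2)$ has $(h_j,k_j)=(1,1),(1,1),(2,0)$. It certifies $\operatorname{RLCT}_{(0,1)^2}(f)\preceq(1,2)$.

**ReLU networks.** A ReLU is its input multiplied by a test. The squared loss of a ReLU network on a finite rational data set is therefore computed by a circuit. Theorem 2.3 and Corollary 3.2 apply directly to its thresholds, although the loss is not analytic.

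## 5 Discussion

**Exact computation and estimation:** By Theorem 2.4, no randomized polynomial-time estimator can guarantee $\lambda\le\hat\lambda\le n^{1-\varepsilon}\lambda$ with probability $2/3$, unless $\exists\mathbb R\subseteq\mathsf{BPP}$. Guarantees for sampling methods must therefore use properties of particular models. This is a worst-case statement and does not describe typical networks.

**From the reduction to software:** The sentences produced by Algorithm 1 have polynomial length, but they encode doubly exponentially small numbers. We have not implemented the algorithm and make no claim about its practical speed.

**Beyond algebraic losses:** Our results do not cover transcendental activations, or ReLU networks with a continuous input distribution. For the complex threshold we prove only the upper bound. An effective constant in Theorem 2.5(b) might also give information at finite sample size.

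## A Tools from Real Algebraic Geometry

We use the following published results.

**(F1) Quantifier elimination** (Basu et al., 2006, Theorem 14.16). There is an absolute integer $C$ with the following property. An existential formula of length $l\ge2$ is equivalent to a Boolean combination of sign conditions on integer polynomials in its free variables. Their degrees are at most $E=2^{l^C}$, and their coefficients have absolute value at most $2^E$.

**(F2) Triviality** (Hardt, 1980). The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each piece, the map is semialgebraically homeomorphic to the projection of a product.

**(F3) Parametric integrals** (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3). If $\phi(a,y)$ is semialgebraic and integrable in $y$ for every $a$, then $a\mapsto\int\phi(a,y)\,dy$ is definable in $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal (van den Dries and Miller, 1994). Hence the members of a definable family have a bounded number of connected components.

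**(F4) Semialgebraic cycles** (Ohmoto and Shiota, 2017, Section 4). Integrals of smooth forms over compact semialgebraic chains converge absolutely and satisfy Stokes' formula. For closed forms and cycles they therefore compute the usual period pairing.

The next two lemmas are standard (Koiran, 1999; Bürgisser and Cucker, 2009). We include their short proofs.

**Lemma A.1.** *On semialgebraic conditions, $\mathsf H$ commutes with finite Boolean operations. Under $\mathsf Hy_1\cdots\mathsf Hy_k$, a nonzero real polynomial has the sign of the coefficient of its least monomial. Here exponents are compared lexicographically, starting with the innermost variable $y_k$.*

*Proof.* A semialgebraic condition on one variable has a constant truth value on some interval $(0,\rho)$. This gives the first claim. For the second, expand in powers of $y_k$ and use induction. ∎

**Lemma A.2.** *Given an existential formula $\varphi(y_1,\dots,y_k)$, take $E$ from (F1) and put $N=4E$. Then $\mathsf Hy_1\cdots\mathsf Hy_k\,\varphi$ is equivalent to $\varphi(2^{-N},2^{-N^2},\dots,2^{-N^k})$. The latter can be written as an existential sentence in polynomial time.*

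*Proof.* Put $\sigma=2^{-N}$ and substitute $y_j=\sigma^{N^{j-1}}$ in a nonzero polynomial supplied by (F1). Since $N>E$, distinct monomials become distinct powers of $\sigma$, in the order of Lemma A.1. The least one has a nonzero integer coefficient. It determines the sign, because $2^E\sigma/(1-\sigma)<1$. Finally, each $y_j$ is obtained from its predecessor by $\log N$ squarings, starting from $1/2$. ∎

## B Deferred Proof of Theorem 2.5

### B.1 Volumes of slices

In this subsection $Q(t,y)$ is a real polynomial of Fermat type in $1+k$ variables, and $B\subseteq(0,1)^{1+k}$ is a union of components of $\{Q<0\}$. Let $Z\subset\mathbb R$ be the first set of centres of $Q$, and put $V(t)=\operatorname{vol}B_t$. For $k=0$, $V$ is the indicator function of $B$.

**Lemma B.1 (Bounded valency).** *Let $I$ be a component of $\mathbb R\setminus Z$. Then $V|_I$ extends holomorphically to $\Sigma=\{t\in\mathbb C:\operatorname{Re}t\in I\}$. The extension is constant or takes each value at no more than $p$ points, where $p$ depends only on $k$ and $D$.*

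*Proof.* If $k=0$, then $Q$ has no zero in $I$, so $V|_I$ is constant. Assume $k\ge1$.

*Step 1: periods.* Let $\mathcal F$ be the set of complex polynomials $F(y)$ of Fermat type for which $F=\nabla F=0$ has no solution. It is Zariski open in an affine space depending only on $k,D$. Put $X_F=\{F=0\}\subset\mathbb C^k$.

Because of the leading form, the projective closure of $X_F$ is smooth and transverse to the hyperplane at infinity. By Ehresmann's theorem for pairs, the $X_F$ form a locally trivial fibration over $\mathcal F$. The groups $H_{k-1}(X_F;\mathbb R)$ thus form a local system.

The form $\omega=y_1\,dy_2\wedge\dots\wedge dy_k$ is closed on $X_F$, being holomorphic of top degree. Its integral over a locally constant class is holomorphic in $F$. Indeed, Leray's residue formula expresses it as $\frac1{2\pi i}\int\frac{dF}F\wedge\omega$ over a tube that can be kept fixed locally (Arnold et al., 1988, Chapter 10).

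*Step 2: continuation.* By the definition of $Z$, we have $Q_t:=Q(t,\cdot)\in\mathcal F$ for every $t\in\Sigma$. In particular, the projection
$$\{Q\le0\}\cap(I\times\mathbb R^k)\to I$$
is a proper submersion whose restriction to the boundary is also a submersion. It is therefore a trivial bundle.

The set $B\cap(I\times\mathbb R^k)$ is a union of components of the interior of this bundle. Hence the oriented boundaries $\partial B_t\subset X_{Q_t}$ define a locally constant class $\gamma(t)$ on $I$. Stokes' formula gives $V(t)=\int_{\gamma(t)}\omega$. Since $\Sigma$ is simply connected, $\gamma$ extends to $\Sigma$, and Step 1 extends $V$.

*Step 3: definability.* By (F2), partition $\mathcal F$ into finitely many semialgebraic sets $Y$ over which the family $X_F$ is semialgebraically trivial. For each $Y$, choose compact semialgebraic cycles giving a basis of $H_{k-1}$ of one fibre, and transport them by the trivialization. This gives a locally constant basis $\gamma_1(F),\dots,\gamma_\beta(F)$ for $F\in Y$.

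Each period $\pi_l(F)=\int_{\gamma_l(F)}\omega$ is a linear combination of integrals over a fixed simplex. The integrands are pullbacks of $\omega$, set to zero on the null set where they are undefined. Their real and imaginary parts are semialgebraic in $F$ and the integration variable jointly. By (F4) and (F3), the functions $\pi_l$ are definable.

*Step 4: counting.* For $\kappa\in\mathbb R^\beta$ and $w\in\mathbb C$, consider
$$\Omega(Y,\kappa,w)=\Big\{t\in\Sigma:\ Q_t\in Y,\ \sum_l\kappa_l\pi_l(Q_t)=w\Big\}.$$
These sets belong to finitely many definable families. The parameters are the coefficients of $Q$, the endpoints of $I$, $\kappa$ and $w$. Hence each set has at most $p_0=p_0(k,D)$ components.

Let $U$ be a component of $\Omega(Y,0,0)=\{t\in\Sigma:Q_t\in Y\}$. On $U$, the class $\gamma(t)$ has constant coordinates $\kappa$ in the basis $\gamma_l(Q_t)$. Therefore
$$\{t\in U:V(t)=w\}=U\cap\Omega(Y,\kappa,w).$$
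This set is open and closed in $\Omega(Y,\kappa,w)$. If $V$ is nonconstant, it is also discrete, so it has at most $p_0$ points. We may take $p$ to be $p_0^2$ times the number of sets $Y$. ∎

**Lemma B.2 (Doubling).** *For every $p$ there is $C_p\ge1$ with the following property. If $\phi$ is holomorphic on the disc $\Delta=\{|t-1|<1\}$, and is constant or takes each value at no more than $p$ points, then*
$$\int_{1/2}^1|\phi|\le C_p\int_{1/4}^{1/2}|\phi|.$$

*Proof.* Otherwise there are nonconstant such functions $\phi_\nu$ with $\max_{[1/2,1]}|\phi_\nu|=1$ and $\int_{1/4}^{1/2}|\phi_\nu|\to0$. Along a subsequence, the at most $2p$ points where $\phi_\nu\in\{0,1\}$ converge in $\overline\Delta$. Let $\Xi$ be the finite set of their limits.

By Montel's theorem on two omitted values, a further subsequence converges locally uniformly on the connected set $\Delta\setminus\Xi$, either to a holomorphic function or to $\infty$. By Fatou's lemma, the limit is finite and vanishes on $[1/4,1/2]\setminus\Xi$. It is therefore zero.

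Choose a circle about $1$, of radius in $(1/2,1)$, that avoids $\Xi$. The maximum principle gives $\max_{[1/2,1]}|\phi_\nu|\to0$, a contradiction. ∎

**Lemma B.3 (Avoiding scales).** *Put $d(t)=\operatorname{dist}(t,Z)$. Let $\mathcal E\subset\mathbb R$ be a union of at most $M$ intervals of length at most $2R$. Then*
$$\int_{\{0<d(t)<1,\ \log d(t)\notin\mathcal E\}}V(t)\,dt\ \ge\ c_0\int_{\mathbb R}V(t)\,dt,$$
*where $c_0>0$ depends only on $k,D,M,R$.*

*Proof.* Consider a component $I$ of $\mathbb R\setminus Z$ on which $V\not\equiv0$. The function $V$ is analytic on $I$ and vanishes outside $[0,1]$. Hence $I=(a,a+2l)\subseteq[0,1]$, both endpoints lie in $Z$, and $0<d\le1/2$ on $I$.

Divide the left half of $I$ into the intervals $J_\nu=a+(2^{-\nu-1}l,\,2^{-\nu}l]$ for $\nu\ge0$. The map $t\mapsto a+2^{-\nu}lt$ sends $\Delta$ into $\Sigma$. Lemmas B.1 and B.2 give
$$\int_{J_\nu}V\le C_p\int_{J_{\nu+1}}V.$$

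The images of the $J_\nu$ under $\log d$ are consecutive intervals of length one. Call $\nu$ *good* if its image avoids $\mathcal E$. At most $M'=M(2R+2)$ indices are not good, so every range $[\nu,\nu+M']$ contains a good index. It follows that
$$\sum_{\nu\ge0}\int_{J_\nu}V\le(M'+1)C_p^{M'}\sum_{\nu\text{ good}}\int_{J_\nu}V.$$
The right half is symmetric. Summing over the components $I$ proves the lemma. ∎

### B.2 Proof of Theorem 2.5

List the elements of $Z_i(x_{<i})$ in increasing order, repeating the last if necessary, as $D^n$ semialgebraic functions $c_{i,j}(x_{<i})$. Consider the $N_0=(2D^n)^n$ maps
$$\Phi(x)=\big(\pm(x_i-c_{i,j_i}(x_{<i}))\big)_{1\le i\le n}.$$
Each is a triangular semialgebraic bijection of $\mathbb R^n$, and it preserves volume by Fubini's theorem. Since $T(P,B)=(0,1)^n\cap\bigcup_\Phi\Phi(B)$, part (a) follows.

For (b), put $d_i(x)=\operatorname{dist}(x_i,Z_i(x_{<i}))$. Say that $x$ *passes stage $i$* if $0<d_i(x)<1$ and
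$$|\ell_j(\log d_1(x),\dots,\log d_i(x))|>R$$
for every $\ell_j$ whose last variable with nonzero coefficient is the $i$-th. Let $B^i$ be the set of points of $B$ passing stages $1,\dots,i$, with $B^0=B$. These stages depend only on $x_1,\dots,x_i$.

Fix $x_{<i}$ passing the earlier stages. Each $\ell_j$ considered at stage $i$ has a nonzero integer coefficient on $\log d_i$. It therefore excludes an interval of values of $\log d_i$ of length at most $2R$. The slice of $B$ over $x_{<i}$ is a union of components of $\{P(x_{<i},\cdot)<0\}$, so Lemma B.3 applies to it. Integrating over $x_{<i}$ gives
$$\operatorname{vol}B^i\ge c_0\operatorname{vol}B^{i-1},$$
where $c_0$ is the least of the constants for $0\le k<n$.

Let $T'$ be the set on the left side of (b). For $x\in B^n$, the point $(d_1(x),\dots,d_n(x))$ lies in $T'$ and equals $\Phi(x)$ for some $\Phi$. Thus $B^n\subseteq\bigcup_\Phi\Phi^{-1}(T')$, and
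$$\operatorname{vol}T'\ge N_0^{-1}c_0^n\operatorname{vol}B.\qquad∎$$

## C Deferred Proofs of the Chart Formula and the Certificate

### C.1 Proof of Theorem 2.7

*Step 1: a short formula for $\Psi$.* Besides $\eta>0$ and $u\in(0,1)^{n+1}$, the statement $\Psi$ asserts the existence of $b\in\{0,1\}^r$ with $b_r=1$, of $x\in(0,1)^n$, and of points $(t_i,y^i)\in\mathbb C\times\mathbb C^{n-i}$ for $1\le i\le n$. With $x_0=u_0$, these must satisfy, for all $i$ and $j$,
$$P(x)<0,\qquad g_j(x)>0,\qquad u_i^2=(x_i-\operatorname{Re}t_i)^2,$$
$$P(x_{<i},t_i,y^i)=0,\qquad\nabla_yP(x_{<i},t_i,y^i)=0.$$

The polynomial $\eta^{r+1}P$ has a circuit of polynomial size in $\xi,b,\eta,x_0,x$, with $x_i^D$ computed by repeated squaring. So do its partial derivatives. Represent complex numbers by pairs of reals, and introduce a variable for each gate. This writes $\Psi$ as an existential formula of length $\operatorname{poly}(L)$, in polynomial time.

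Take $E=2^{\operatorname{poly}(L)}$ from (F1), and put $\Lambda=n!\,E^n$. Now fix $\xi$. For small $\eta$, a polynomial in $(\eta,u)$ has the sign of its first nonzero coefficient in $\eta$. Hence $T$ is a Boolean combination of sign conditions on finitely many nonzero real polynomials in $u$, of degree at most $E$.

*Step 2: comparison of volumes.* Let $\mathcal N$ be the set of nonzero $\alpha\in\mathbb Z^{n+1}$ with $\|\alpha\|_\infty\le E$. For an integer $R\ge1$, call $u\in(0,1)^{n+1}$ *deep* if $|\alpha\cdot\log u|>R$ for all $\alpha\in\mathcal N$. Let $T^R$ be the set of deep points of $T$. We claim that, for some $c>0$,
$$\operatorname{vol}T_{u_0}\le N_0\operatorname{vol}S_{u_0}\quad(0<u_0<1),\qquad\operatorname{vol}T^R_{u_0}\ge c\operatorname{vol}S_{u_0}\quad(0<u_0<2^{-R}).\tag2$$

Fix $(u_0,x)\in(0,1)^{n+1}$. If $b$ is not the vector of actual test outputs at this point, then at its first incorrect entry we have $g_j<0$ for all small $\eta$. If $b$ is correct, then all $g_j\ge\eta$ for small $\eta$. In that case $G\ge\eta^r\prod_i x_i(1-x_i)$, so $P<0$ for small $\eta$ by (1). Dominated convergence gives
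$$v(\eta):=\sum_{b:\,b_r=1}\operatorname{vol}B(b,\eta,u_0)\longrightarrow\operatorname{vol}S_{u_0}\qquad(\eta\downarrow0).$$

Let $T(\eta)=\{u:\Psi(\xi,\eta,u)\}$. Theorem 2.5(a) gives $\operatorname{vol}T(\eta)_{u_0}\le N_0v(\eta)$.

For the lower bound, let $u_0<2^{-R}$. Vectors $\alpha=(\alpha_0,0,\dots,0)$ then satisfy the depth condition automatically. For every other $\alpha\in\mathcal N$, the expression $\alpha\cdot\log u$ is an affine function of $(\log u_1,\dots,\log u_n)$ with nonzero integer linear part. Apply Theorem 2.5(b) to the largest of the at most $2^r$ sets $B(b,\eta,u_0)$. The deep part of $T(\eta)_{u_0}$ then has volume at least $c\,v(\eta)$, with $c$ independent of $\eta$ and $u_0$.

By semialgebraicity, the indicator of $T(\eta)$ converges pointwise to that of $T$. Dominated convergence now proves (2).

*Step 3: chambers.* The hyperplanes $\alpha^\perp$, for $\alpha\in\mathcal N$, divide $\mathbb R_{\ge0}^{n+1}$ into closed full-dimensional cones, which we call chambers.

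Let $\sum_\beta c_\beta u^\beta$ be one of the polynomials defining $T$. Differences of its distinct exponents lie in $\mathcal N$. Thus, for all deep $u$ with $-\log u$ in a given chamber, the same monomial exceeds each other monomial by a factor of more than $2^R$. Choose $R$ so large that this monomial determines the sign, for all the polynomials defining $T$. Then, in each chamber, either every deep point belongs to $T$ or none does.

Each extreme ray of a chamber is cut out by $n$ independent vectors of $\mathcal N$. By Cramer's rule, it has a nonnegative integer generator with entries at most $\Lambda$. Triangulate the chambers whose deep points belong to $T$, using these generators. Let $\mathcal A$ be the finite set of matrices whose columns $a^0,\dots,a^n$ span the resulting simplicial cones. Since $-\log s^A=A(-\log s)$,
$$T^R\subseteq\bigcup_{A\in\mathcal A}\{s^A:s\in(0,1]^{n+1}\}.\tag3$$

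Every $A\in\mathcal A$ is a chart of $T$. Indeed, for $\alpha\in\mathcal N$, the integers $\alpha\cdot a^j$ are all nonnegative or all nonpositive, and they are not all zero. If every $s_j<2^{-R}$, it follows that $|\alpha\cdot\log s^A|>R$. So $s^A$ is a deep point of its chamber and lies in $T$.

*Step 4: integration.* For any matrix $A$ as in Definition 2.2 and $0<\rho\le1$, the substitution $u=s^A$ gives
$$\zeta_{A,\rho}(z):=\int_{\{s^A:\ s\in(0,\rho)^{n+1}\}}u_0^{-z-1}\,du=|\det A|\prod_{j=0}^n\int_0^\rho s^{h_j-zk_j-1}\,ds.$$
Write $\operatorname{RLCT}(A)=(\lambda_A,m_A)$. This integral is finite exactly when $z<\lambda_A$, and it is comparable to $(\lambda_A-z)^{-m_A}$ as $z\uparrow\lambda_A$.

For every chart $A$ of $T$ and small $\rho$, the first inequality in (2) gives
$$\zeta_{A,\rho}(z)\le N_0\,\zeta_S(z).$$
The second inequality in (2), together with (3), gives
$$\zeta_S(z)\le\int_{2^{-R}}^1u_0^{-z-1}\,du_0+c^{-1}\sum_{A\in\mathcal A}\zeta_{A,1}(z).$$
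The first term on the right is locally bounded in $z$. Hence $\operatorname{RLCT}(S)$ exists and equals $\min_{A\in\mathcal A}\operatorname{RLCT}(A)$, and no chart gives a smaller pair. ∎

### C.2 Proof of Corollary 2.8

Suppose $\operatorname{RLCT}(S)\preceq(q,\mu)$. Take a minimizing chart with entries at most $\Lambda$, and put first the columns attaining the least ratio $h_j/k_j$. The resulting matrix is admissible. Since it is a chart, it satisfies the required condition.

Conversely, let $A$ be admissible and satisfy $\mathsf Hs_n\cdots\mathsf Hs_0\,(s^A\in T)$. The condition $s^A\in T$ is a Boolean combination of sign conditions on finitely many nonzero polynomials in $s$. Let $N$ exceed their degrees. Define $U$ by $U_{jl}=N^{l-j}$ for $j\le l$, and $U_{jl}=0$ otherwise. Under the substitution $s=t^U$,
$$s^\beta=\prod_{l=0}^n t_l^{\,\beta_0N^l+\beta_1N^{l-1}+\dots+\beta_l}.$$

The exponent of $t_l$ has base-$N$ digits $\beta_0,\dots,\beta_l$. After substitution, the lexicographically least monomial of each polynomial therefore properly divides all its other monomials. It determines the sign whenever all $t_l$ are small and positive. By Lemma A.1, this is the sign the polynomial has under $\mathsf Hs_n\cdots\mathsf Hs_0$. Since $(t^U)^A=t^{AU}$, the matrix $AU$ is a chart of $T$.

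Column $0$ of $AU$ is $a^0$, and column $l$ is a positive combination of $a^0,\dots,a^l$. If $h_0<qk_0$, then $\lambda_{AU}<q$. Otherwise the first $\mu$ columns of $AU$ satisfy $h=qk$, and they have $k>0$ because they are nonzero. In both cases
$$\operatorname{RLCT}(S)\preceq\operatorname{RLCT}(AU)\preceq(q,\mu).\qquad∎$$

## D Deferred Proofs of Algorithmic Results

### D.1 Proof of Theorem 3.1

Line 1 takes polynomial time by Step 1 of Appendix C.1. In line 2, write each entry of $A$ as $a=\sum_l a^{(l)}2^l$, with polynomially many variables satisfying $a^{(l)}(a^{(l)}-1)=0$. The identity
$$s_j^{\,a}=\prod_l\big(1-a^{(l)}+a^{(l)}s_j^{2^l}\big)$$
gives a circuit of polynomial size for $s^A$. Nonsingularity is expressed by the existence of a real inverse matrix. The other admissibility conditions are linear. The remaining lines take polynomial time by Lemma A.2.

By the same lemma, the output is equivalent to
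$$\mathsf H\xi_1\cdots\mathsf H\xi_e\ \mathsf Hs_n\cdots\mathsf Hs_0\ \mathsf H\eta\bigvee_{A\text{ admissible}}\Psi(\xi,\eta,s^A).$$
The disjunction is finite, so Lemma A.1 moves it outside the quantifiers on $s$ and $\eta$. By Definition 2.6 and Corollary 2.8, the resulting condition on $\xi$ is $\operatorname{RLCT}(S^\xi)\preceq(q,\mu)$. ∎

### D.2 Proof of Theorem 4.1

We use the dimension count behind the test sequences of Heintz and Schnorr (1980). The maps $g_\theta=F_\theta-F_{\theta^*}$ lie in a finite-dimensional space of polynomial maps on $\mathbb R^d$. Let $\|\cdot\|$ be the Euclidean norm on their coefficients. The hypotheses on $X$ make $(\mathbb E\|g(X)\|^2)^{1/2}$ a norm on this space. Hence $K(\theta)\asymp\|g_\theta\|^2$ on $\mathbb R^n$.

Let $\Gamma$ be the closure of $\{g_\theta/\|g_\theta\|:g_\theta\ne0\}$. It is compact and semialgebraic, of dimension at most $n$. Each $g\in\Gamma$ is nonzero, so its zero set has dimension at most $d-1$.

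Consider the tuples $\xi=(X^0,\dots,X^n)$ such that some $g\in\Gamma$ vanishes at every $X^j$. They form a semialgebraic set of dimension at most
$$n+(n+1)(d-1)<(n+1)d.$$
This set lies in the zero set of a nonzero real polynomial. By Lemma A.1, it is avoided when the coordinates of $\xi$ are successively quantified by $\mathsf H$.

For $\xi$ outside this set, compactness of $\Gamma$ gives
$$H_\xi(\theta):=\sum_{j=0}^n\|g_\theta(X^j)\|^2\asymp\|g_\theta\|^2\asymp K(\theta)\quad\text{on }\mathbb R^n.$$
So $H_\xi$ and $K$ have the same local and global thresholds. The function $H_\xi$ has a circuit of polynomial size in $(\xi,\theta)$.

Theorem 3.1 now gives membership in $\exists\mathbb R$. In the local case, the radius $\delta$ is appended as the last parameter. Since $\Lambda$ does not depend on $\xi$, the search in Corollary 3.2 also applies.

For hardness, take quadratic forms $q_1,\dots,q_l$ from Theorem 2.4. The one-layer network $F_\theta(X)=(q_1(\theta)X,\dots,q_l(\theta)X)$, with $X\in\mathbb R$ and $\theta^*=0$, has $K\asymp\sum_jq_j^2$. ∎

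### D.3 Proof of Theorem 2.4

It is $\exists\mathbb R$-hard to decide whether integer polynomials $f_1,\dots,f_l$ of degree at most two have a common zero in the closed unit ball of $\mathbb R^e$ (Schaefer, 2013, Lemma 3.9). Let $\hat f_j(x_0,x)$ be their homogenizations to degree two. With $v=(x_0,x,w)\in\mathbb R^{e+2}$ and $y\in\mathbb R^k$, put
$$f(v,y)=\sum_j\hat f_j(x_0,x)^2+\big(x_0^2-\|x\|^2-w^2\big)^2+\big(\|y\|^2-x_0^2\big)^2.$$
Choose $k\ge1$, polynomially bounded in $e$, so that $n=e+2+k$ satisfies $e+2\le n^\varepsilon<n/4$. By homogeneity, the threshold of $f$ is the same on every cube centred at the origin.

Suppose the system has no zero in the ball. A nontrivial zero of $f$ would have $x_0\ne0$, and $x/x_0$ would be such a zero. Thus $f$ is positive definite and $f\asymp\|(v,y)\|^4$. This gives $\lambda=n/4$.

Suppose instead that $x^*$ is a zero in the ball, and put $v^*=(1,x^*,\sqrt{1-\|x^*\|^2})$. All the quadratic forms above vanish at $(\|y\|v^*,y)$, for every $y$. They are Lipschitz on bounded sets, so on the cube
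$$f(v,y)\le C\,\big\|v-\|y\|v^*\big\|^2.$$
For each $y$ in a small fixed ball, the set $\{v:f(v,y)<\tau\}$ therefore contains a ball of radius comparable to $\sqrt\tau$ when $\tau$ is small. Hence $\operatorname{vol}\{f<\tau\}\ge c\,\tau^{(e+2)/2}$, and $\lambda\le(e+2)/2\le n^\varepsilon$. ∎
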